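# Retraining on a Temporally-Biased Sample Generalizes under Fast Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to keep a model current is to maintain an exponentially time-biased reservoir and periodically rerun a static learning algorithm on it. We prove that this procedure generalizes to future data with no limit on the speed of drift.

For the R-TBS sampler of Hentschel, Haas, and Tian and any penalized empirical risk minimizer with bounded loss, the time-averaged expected error on the next item equals the time-averaged expected training error up to $O((\sqrt d+m)\sqrt{K/n})$ and a start-up term. Here $n$ is the reservoir size, $d$ is the complexity of the model class, and $m$ is the expected number of replacements between retrainings. The parameter $K$ is the mass of a measure that dominates the recent data distributions; it is at most the number of recurring modes. We assume that items are independent and are fed to the sampler one at a time, and that the reservoir holds at most half of the decayed weight.

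The term $\sqrt{dK/n}$ is optimal up to a factor $\sqrt{\ln n}$, a term of order $m/\sqrt n$ is necessary, and sliding windows admit no such bound. For binary VC classes and independent covariates, we also characterize the families of covariate distributions under which retraining works against arbitrary non-anticipating labels. They are exactly the families under which it learns a fixed concept from noiseless labels.

## 1. Introduction

Hentschel, Haas, and Tian [1] proposed handling evolving data without redesigning the learning algorithm. Their sampler, R-TBS, keeps at most $n$ items, with inclusion probabilities that decay exponentially in age. A static learner is periodically retrained on these items. Their theorems concern the sample, and the case for the resulting *models* rests on experiments. In those experiments the data switches abruptly between modes, R-TBS is more robust than a sliding window, and a smaller sample sometimes beats a larger one. We ask when such a model predicts well on data that has not yet arrived.

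**Slow-drift bounds:** The classical theory compares the next distribution with the training distribution and pays for the distance between them [3, 4, 5, 6]. When very different modes alternate quickly, this distance is always large and the bounds are vacuous.

**Online learning:** Regret bounds allow fast drift, but the strongest ones for general classes use specially built algorithms. These construct covers of the model class [8], or store the whole stream and add Gaussian terms to the objective [9]. They do not describe an unmodified learner running on a bounded reservoir.

**Generalization under drift:** We show that, on average over time, the training error of the retrained model is also its error on the next item (Theorem 1). For independent items, an empirical risk minimizer with bounded loss, and a reservoir holding at most half of the decayed weight,

$$|\mathrm{Test}-\mathrm{Train}|\le(23\sqrt d+9m)\sqrt{K/n}+\frac{2\ln n+5}{\Theta}.$$

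Here $\Theta$ is the length of the run, measured in turnovers of the reservoir. The bound does not depend on how often the distribution changes. For instance, each item may come from a different mixture of $K$ unknown distributions with contradictory labels. No such bound can hold at each individual time, since the model may be wrong on every item just after a switch. The errors made after switches cancel on average, and the cancellation comes from the uniformly random eviction in R-TBS.

**Limits:** Theorem 3 shows that no predictor using the accepted items can improve the term $\sqrt{dK/n}$ by more than a factor $\sqrt{\ln n}$. It also shows that an oversized reservoir can be harmful, and that a sliding window can leave a constant gap between test and training error.

**Characterization:** Finite $K$ is sufficient but not necessary. For binary VC classes and independent covariates, Theorem 4 gives the exact condition, in terms of a distributional eluder dimension. It implies that if retraining can learn a fixed noiseless concept under a family of covariate distributions, then it also withstands arbitrary non-anticipating changes in the labels.

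**Organization:** Section 2 describes the setting. Section 3 presents the generalization bound and its limits, and Section 4 the characterization. Section 5 discusses related work and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Setting and Prior Schemes

**Setting:** Items $z_1,\dots,z_T$ arrive at nonrandom times $t_1\le\dots\le t_T$, and items that share a timestamp form a batch. Except in Section 4, the items are independent and $z_i$ has law $P_i$. A model $h\in H$ has loss $\ell(h,z)\in[0,1]$. We write $L_S(h)=\sum_{z\in S}\ell(h,z)$ for a multiset $S$, and $P\ell(h)=\int\ell(h,z)\,dP(z)$. We make the usual measurability assumptions.

**R-TBS:** The sampler has $n\ge2$ slots and a decay rate $\lambda$. It tracks the decayed weight $W_i=e^{-\lambda(t_i-t_{i-1})}W_{i-1}+1$. We feed it one item at a time, and we study a stretch of the stream in which the reservoir is full and

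$$W_i\ge2n\qquad(0\le i\le T).\tag{1}$$

In this regime R-TBS accepts $z_i$ with probability $n/W_i$, and an accepted item overwrites a uniformly random slot. Let $S_i$ be the reservoir after item $i$. The initial reservoir $S_0$ is arbitrary but independent of later items and coins. The variant in [1] that processes a whole batch in one step has the same inclusion probabilities but a different joint law, and we do not analyze it.

Item $i$ lands in a given slot with probability $\tau_i=1/W_i$. We call the sum of $\tau_i$ over a stretch of items its length in *turnovers*, and we set $\Theta=\sum_{i=1}^T\tau_i$.

**Retraining:** The model is retrained at a nonrandom set of indices that includes $0$. Let $r(i)$ be the last such index below $i$. The model applied to $z_i$ is $\hat h_i=\mathcal A_{r(i)}(S_{r(i)})$. Each rule $\mathcal A_r$ is a function of the multiset it is given and possibly of independent coins.

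A *penalized empirical risk minimizer (ERM)* returns a model attaining

$$\Phi(S)=\min_{h\in H}\,\bigl[L_S(h)+\rho(h)\bigr],$$

where $\rho$ is any fixed penalty and the minimum is assumed to exist. The largest expected number of replacements between retrainings is

$$m=\max_r\ n\sum_{i:\,r(i)=r}\tau_i .$$

We average errors using the reservoir's own clock:

$$\mathrm{Test}=\frac1\Theta\sum_i\tau_i\,\mathrm E\,\ell(\hat h_i,z_i),\qquad
\mathrm{Train}=\frac1\Theta\sum_i\tau_i\,\mathrm E\,\frac{L_{S_{r(i)}}(\hat h_i)}n .$$

When $W_i$ is constant, these are ordinary averages. With equal batches at unit time intervals and $W_i$ in steady state, every batch has the same total weight, which is at most $\lambda$. Retraining after each batch then gives $m\le\lambda n$.

**Complexity:** The class has *complexity* $d\ge1$ if, for all $z_1,\dots,z_n$, all $a\in\mathbb R^n$, and independent fair signs $\xi_k$,

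$$\mathrm E\sup_{h\in H}\Bigl|\sum_k\xi_ka_k\ell(h,z_k)\Bigr|\le\sqrt d\,\|a\|_2.\tag{2}$$

If the loss class has VC dimension or pseudo-dimension $v\ge1$, then it has $L^2$ covers of radius $\gamma$ and size $(C/\gamma)^{Cv}$ under every probability measure. Dudley's entropy bound therefore gives $d=O(v)$. It also shows that sums over $k$ independent items deviate from their means by $O(\sqrt{vk})$ in expectation, uniformly over the class [20].

**Modes:** The stream has *mode count at most $K$* if it can be cut into consecutive epochs with two properties:

- each epoch lasts at least $\ln n$ turnovers;
- each epoch has a measure $\mu$ of total mass at most $K$ such that $P_i\le\mu$ for all of its items.

This holds if each $P_i$ is a mixture of $K$ fixed distributions. It also holds for arbitrary binary label laws if the covariates have densities at most $K/2$ with respect to some probability measure. The measure $\mu$ may change between epochs. Neither the sampler nor the learner knows $\mu$ or $K$.

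## 3. Generalization of the Retrained Model

### 3.1 The Main Bound

**Theorem 1.** *Suppose that the items are independent with mode count at most $K$, that (1) holds, and that $H$ has complexity $d$. Then every penalized ERM satisfies*

$$|\mathrm{Test}-\mathrm{Train}|\le\mathcal E:=(23\sqrt d+9m)\sqrt{\frac Kn}+\frac{2\ln n+5}\Theta .$$

The proof starts from an identity. Let $h$ be the model trained on $S$, and let $S'$ arise from $S$ by overwriting a uniformly random slot with $z\sim P$. Define the *retraining gain*

$$\Delta(S,S')=L_{S'}(h)+\rho(h)-\Phi(S')\ge0.$$

The expected loss of $h$ on the evicted item is exactly its training error. Hence

$$P\ell(h)-\frac{L_S(h)}n=\mathrm E\bigl[\Phi(S')-\Phi(S)\bigr]+\mathrm E\,\Delta(S,S').\tag{3}$$

The first term on the right telescopes over time, so the average gap is essentially the average retraining gain.

To bound the gain, we view the reservoir as a random half of a reservoir with $2n$ slots. A fresh item can be imitated by a reweighted item from the unused half. Exchanging that item with a training item is then a symmetry, which converts the gain into a Rademacher average. The imitation is poor only where the fresh item is unlike the recent past, and a potential argument shows that this is rare.

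Since training error is easy to bound, Theorem 1 also gives a comparison with changing models.

**Corollary 2.** *Under the assumptions of Theorem 1 with $\rho=0$, every nonrandom sequence $h_1,\dots,h_T\in H$ with at most $s$ changes satisfies*

$$\mathrm{Test}\le\frac1\Theta\sum_i\tau_iP_i\ell(h_i)+\mathcal E+\frac mn+\frac{s+1}\Theta .$$

*Proof.* Put $Q_i(h)=\mathrm E L_{S_i}(h)/n$. Then $Q_i(h)-Q_{i-1}(h)=\tau_i(P_i\ell(h)-Q_{i-1}(h))$. Thus $\sum\tau_i(Q_{i-1}(h)-P_i\ell(h))\le1$ over any stretch of items. The expected training error of $\hat h_i$ is at most $Q_{r(i)}(h_i)\le Q_{i-1}(h_i)+m/n$. Sum over the stretches on which $h_i$ is constant and apply Theorem 1. ∎

**Remark 1.** Suppose that all $T$ independent items are dominated by one measure of mass $K$. Take $n=T$, $W_i\equiv2n$ and $\rho=0$, fill $S_0$ with placeholders of loss zero, and retrain after each item. The proof of Theorem 1 then gives, for every $h\in H$,

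$$\sum_i\mathrm E\bigl[\ell(\hat h_i,z_i)-\ell(h,z_i)\bigr]\le10\sqrt{2dKT\,(1+\ln(1+2T))}.$$

This uses one unweighted ERM call per item. For binary classification with an unknown dominating measure, the bound of [9] using one weighted ERM call per item is $\widetilde O(d\sqrt{KT})$. That bound covers adaptive streams, whereas ours does not.

### 3.2 Limits

The next result examines both terms of the bound and the role of the sampler. All three parts concern binary classification with 0–1 loss.

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following hold.*

*(i) Let $v\ge1$, $K\ge3$ and $W_i\equiv W\ge2n$. There is a class of VC dimension $v$ with the following property. For every predictor that learns only from items accepted by R-TBS, there are arbitrarily long independent streams of mode count at most $K$, labeled without noise by a member of the class, on which its average error is at least*

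$$c\min\Bigl\{1,\sqrt{vK/(n\ln n)}\Bigr\}.$$

*If $W=2n$, this also holds for predictors that see every earlier item.*

*(ii) Let $H$ consist of the two constant classifiers, and let $C/n\le\lambda\le1$. Batches of $B$ items arrive at unit intervals, with $W_i$ in steady state. Their labels are alternately all 0 and all 1, and an unpenalized ERM is retrained after each batch. For all sufficiently large $B$ and $\Theta$,*

$$\mathrm{Test}\ge\tfrac12+c\min\{1,\lambda\sqrt n\}\qquad\text{and}\qquad\mathrm{Train}\le\tfrac12.$$

*(iii) For the same two-element class, let the labels alternate in runs of $4s$ items. An unpenalized ERM retrained after every item on the last $6s$ items has long-run error at least $3/4$. On a uniform sample of $n$ of those items, its long-run expected error is at least $3/4-C/\sqrt n$. Its training error is at most $1/2$ in both cases.*

In (i) the training error of ERM is zero, so the term $\sqrt{dK/n}$ is nearly optimal. In (ii) and (iii) the mode count is 2 and $d=O(1)$. Part (ii) has $m\to\lambda n$ as $B\to\infty$, so a term of order $m/\sqrt n$ is necessary.

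These results give a precise sense in which more data can hurt. With a fixed decay rate and large equal batches, Theorem 1 suggests $n\approx\sqrt d/\lambda$. This choice gives a long-run gap of $O(d^{1/4}\sqrt{\lambda K})$. Taking $n\ge1/\lambda^2$ can instead give a constant gap. The noise in a small sample keeps the learner from chasing the last batch.

## 4. When Retraining Works

We now drop the bound on the mode count. Let $H$ be a class of binary classifiers, with 0–1 loss and no penalty, and let $\mathcal U$ be any family of covariate distributions.

In a *$\mathcal U$-stream*, the covariates $x_i$ are independent and have laws in $\mathcal U$. The label $y_i$ is an arbitrary function of $x_1,\dots,x_i$ and of a random seed. The seed is independent of the covariates and of the coins of the sampler and the learner.

We also allow inexact training. A learner has *slack* $\Gamma$ if, on every $S$, it returns some $h\in H$ with $\mathrm E L_S(h)\le\Phi(S)+\Gamma$.

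An *$(\epsilon,\delta)$-chain of length $k$* consists of laws $P_1,\dots,P_k\in\mathcal U$ and pairs $h_j,g_j\in H$ such that

$$P_j(h_j\ne g_j)>\epsilon\qquad\text{and}\qquad P_i(h_j\ne g_j)\le\delta\quad\text{for }i<j.$$

Thus each law separates two models that the earlier laws barely distinguish. This is a form of the distributional eluder dimension [16, 17].

**Theorem 4.** *If $H$ has finite VC dimension, then the following are equivalent.*

*(i) For every $\epsilon>0$ there are $\delta>0$ and $k$ such that no $(\epsilon,\delta)$-chain of length $k$ exists.*

*(ii) Whenever $m_n+\Gamma_n=o(\sqrt n)$ and $\Theta_n/\ln n\to\infty$,*

$$\limsup_{n\to\infty}\ \sup\,(\mathrm{Test}-\mathrm{Train})\le0.$$

*The supremum is over $\mathcal U$-streams and initial reservoirs, arrival times satisfying (1) with $\Theta\ge\Theta_n$, retraining schedules with $m\le m_n$, and learners of slack at most $\Gamma_n$.*

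*(iii) For every $\epsilon>0$ there are $n$ and $\Theta_0$ such that $\mathrm{Test}\le\epsilon$ in the following noiseless case. The stream is a $\mathcal U$-stream with $W_i\equiv2n$ and $\Theta\ge\Theta_0$. All labels, including those in $S_0$, come from one $h^*\in H$. An arbitrary fixed exact ERM rule is rerun after every item.*

Condition (i) holds for every finite $H$, whatever $\mathcal U$ is. It also holds for every VC class when $\mathcal U$ is dominated by a finite measure. It fails for thresholds on the line when $\mathcal U$ contains all point masses.

The allowance for slack lets us use any proper agnostic learner as a black box. Run it on enough draws with replacement from the reservoir that its expected excess risk is $o(n^{-1/2})$. Its slack is then $o(\sqrt n)$, and (ii) applies whenever (i) holds.

## 5. Related Work

**Time-biased sampling and drift:** Exponentially biased reservoirs go back to Aggarwal [19]. R-TBS was introduced in [1] and extended to other decay functions in [2]. The drift bounds in [3, 4, 5, 6] can control the error at individual times, but they need slow change. Theorem 1 controls a time average and allows any speed. We know of no earlier result that identifies the average test error of a retrained model with its training error in this regime.

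**Sampling as perturbation:** That random omission of past data can stabilize a risk minimizer is known from dropout perturbations [13] and sampled fictitious play [14]. Li and Tewari [14] prove a regret bound that is quadratic in the number of actions. They close by asking about sampling biased toward recent rounds for tracking changing comparators. Corollary 2 gives such a result for independent streams of bounded mode count. The failure of windowed leaders, illustrated in Theorem 3(iii), was studied by Schneider and Vodrahalli [15].

**Smoothed online learning:** Our $K$ plays the role of the inverse smoothness parameter in this literature. With an unknown dominating measure, ERM succeeds for well-specified labels [7]. For arbitrary labels, Blanchard [8] obtains the optimal rate with an inefficient algorithm. Voitovych et al. [9] come within $\sqrt d$ of that rate, up to logarithms, using Gaussian perturbations. These papers allow adaptive covariates, which we do not. Blanchard, Shetty, and Rakhlin [18] characterize the families under which *some* algorithm learns *every* VC class. Theorem 4 instead concerns retraining on a given class.

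Several of our tools have antecedents there:

- Haghtalab et al. [10] combine distributional stability with a generalization bound, using Poisson samples from a known base measure.
- The logarithmic potential in Lemma 3 follows the coverability argument of Xie et al. [11].
- Lemma 4 is a subsampling analogue of the stability of Gaussian-perturbed minimizers [12].
- The construction for Theorem 3(i) follows the lower bounds in [7, 8].

## 6. Conclusion

Under the assumptions above, retraining an unmodified risk minimizer on an R-TBS sample generalizes to future data at a nearly optimal rate, however fast the distribution moves among its modes. For binary VC classes, we have identified exactly when the average gap vanishes.

The results do not cover streams that react to the deployed model, unsaturated reservoirs, or learners such as kNN that do not minimize risk over a fixed class. The bounds are also too weak to be informative at the small parameter values in the experiments of [1].

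## Appendix A. Proofs

### Proof of Theorem 1

We condition on the learner's coins. We may assume $m\le n$, since otherwise $\mathcal E>1$.

*Start-up.* Couple the reservoir with one that starts from $n$ copies of a fixed item and makes the same writes. Put $\theta_i=\sum_{j\le i}\tau_j$. The two reservoirs differ at index $r(i)$ with probability at most $ne^{-\theta_{r(i)}}\le ne^{1-\theta_i}$. Their values of $\mathrm{Test}-\mathrm{Train}$ therefore differ by at most

$$\frac2\Theta\int_0^\infty\min\{1,ne^{1-\theta}\}\,d\theta=\frac{2\ln n+4}\Theta.\tag{4}$$

From now on we use the second reservoir.

*Ghost slots.* Take $2n$ slots, all holding the fixed item initially. Item $i$ is written to at most one slot, and to each particular slot with probability $\tau_i$. This is possible by (1). Independently, choose a uniformly random set $I$ of $n$ slots. The contents of $I$ evolve exactly as R-TBS. We call the remaining slots *ghosts*.

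Put $\chi_k=1$ for $k\in I$ and $\chi_k=-1$ otherwise. Distinct $\chi_k$ are negatively correlated, so

$$\mathrm E\langle a,\chi\rangle^2\le\|a\|_2^2\qquad\text{for }a\ge0.\tag{5}$$

We can generate $I$ by pairing the slots at random and choosing one slot from each pair with a fair coin. Applying (2) to the first and second members of the pairs gives, for any fixed items $u_1,\dots,u_{2n}$,

$$\mathrm E\sup_h\Bigl|\sum_k\chi_ka_k\ell(h,u_k)\Bigr|\le\sqrt{2d}\,\|a\|_2.\tag{6}$$

Fix an item $i$, and let $\mu$ be the measure of its epoch. Write $p_j=dP_j/d\mu\in[0,1]$ for items $j$ in that epoch, and put $p=p_i$.

Just before item $i$ arrives, let $u_k$ be the content of slot $k$, and let $M$ record which stream index occupies each slot. Set $q_k=p_j$ if slot $k$ holds an item $j$ of the current epoch, and $q_k=0$ otherwise. Define

$$\nu=\sum_{k=1}^{2n}q_k,\qquad\kappa_i=\mathrm E\int\frac p{1+\nu}\,d\mu.$$

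Give slot $k$ the weight $w_k=2p(u_k)/(1+\nu(u_k))$ if it holds an item of the current epoch, and $w_k=0$ otherwise. These weights do not depend on $I$. Write $S=S_{i-1}$.

**Lemma 1.** *We have $\mathrm E\|w\|_2\le2\sqrt{\kappa_i}$. For every bounded function $\phi$,*

$$\Bigl|\mathrm E\,\phi(S,z_i)-\mathrm E\sum_{k\notin I}w_k\,\phi(S,u_k)\Bigr|\le\|\phi\|_\infty\sqrt{\kappa_i}.$$

*Proof.* Given $M$ and $I$, the slot contents are independent, and a current-epoch slot $k$ has law $q_k\mu$. Hence

$$\mathrm E\|w\|_2^2=\mathrm E\int\frac{4p^2\nu}{(1+\nu)^2}\,d\mu\le4\kappa_i.$$

Now condition also on $S$ and integrate out $z_i$ and the ghosts. Since $2\sum_{k\notin I}q_k=\nu-\sum_k\chi_kq_k$, the difference in the statement equals

$$\mathrm E\int\phi(S,z)\,p(z)\,\frac{1+\sum_k\chi_kq_k(z)}{1+\nu(z)}\,d\mu(z).$$

Given $M$, the sum $\sum_k\chi_kq_k(z)$ has mean zero, and by (5) its second moment is at most $\nu(z)$. The difference is therefore at most $\|\phi\|_\infty\,\mathrm E\int p\,(1+\nu)^{-1/2}d\mu$ in absolute value. Jensen's inequality for the probability measure $p\mu$ completes the proof. ∎

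**Lemma 2.** *Let $S'$ arise from $S$ by overwriting a uniformly random slot with $z_i$.*

*(a) If $f$ is a function of the multiset and $|f|\le1$, then $|\mathrm Ef(S')-\mathrm Ef(S)|\le4\sqrt{\kappa_i}$.*

*(b) For every penalized ERM rule, $\mathrm E\,\Delta(S,S')\le10\sqrt{d\kappa_i}$.*

*Proof.* Condition on $M$ and all the $u_k$, so that $w$ is fixed and $I$ is uniform. Identify a set of slots with its contents, and let $I^{jk}$ be $I$ with the roles of $j$ and $k$ exchanged. This exchange preserves the law of $I$. For any function $F$, it follows that

$$\mathrm E\Bigl[\mathbf 1\{j\in I,k\notin I\}\bigl(F(I)-F(I^{jk})\bigr)\Bigr]=\tfrac12\,\mathrm E\bigl[(\chi_j-\chi_k)F(I)\bigr].\tag{7}$$

For (a), apply Lemma 1 to the average of $f(S)-f(S')$ over the evicted slot. This function is bounded by 2. By (7) and $\sum_j\chi_j=0$, its ghost version has conditional expectation

$$\frac1{2n}\sum_{j,k}w_k\,\mathrm E\bigl[(\chi_j-\chi_k)f(I)\bigr]=-\mathrm E\bigl[f(I)\langle w,\chi\rangle\bigr].$$

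By (5), this is at most $\|w\|_2$ in absolute value. The total is at most $2\sqrt{\kappa_i}+2\sqrt{\kappa_i}$.

For (b), let $\ell_k(I)$ be the loss on $u_k$ of the model trained on $I$, and put $F_{jk}=\ell_k-\ell_j$. For $j\in I$ and $k\notin I$, nonnegativity of the gain gives

$$\Delta(I,I^{jk})\le\Delta(I,I^{jk})+\Delta(I^{jk},I)=F_{jk}(I)-F_{jk}(I^{jk}).$$

The penalties cancel in the last equality. The same calculation shows that $\Delta\le2$ for any single replacement.

Apply Lemma 1 to the average of $\Delta$ over the evicted slot. By (7), its ghost version has conditional expectation at most

$$\frac1{2n}\mathrm E\sum_{j,k}w_k(\chi_j-\chi_k)(\ell_k-\ell_j)
=\mathrm E\Bigl[-\frac{\sum_kw_k}{2n}\sum_j\chi_j\ell_j-\sum_k\chi_kw_k\ell_k+\langle w,\chi\rangle\frac{\sum_j\ell_j}{2n}\Bigr].$$

By (6) and $\sum_kw_k\le\sqrt{2n}\,\|w\|_2$, each of the first two terms contributes at most $\sqrt{2d}\,\|w\|_2$. By (5), the third contributes at most $\|w\|_2$. Their sum is at most $4\sqrt d\,\|w\|_2$. Thus $\mathrm E\Delta\le2\sqrt{\kappa_i}+8\sqrt{d\kappa_i}$. ∎

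**Lemma 3.** *Over an epoch lasting $\Theta_e$ turnovers, $\sum_in\tau_i\kappa_i\le K(\ln(1+2n)+2\Theta_e)$.*

*Proof.* Fix a point $z$ and follow $\ln(1+\nu(z))$ through the epoch. It starts at 0 and never exceeds $\ln(1+2n)$. If item $i$ overwrites slot $k$, it changes by

$$\ln\Bigl(1-\frac{q_k}{1+\nu}\Bigr)+\ln\Bigl(1+\frac{p_i}{1+\nu-q_k}\Bigr)\ge-\frac{2q_k}{1+\nu}+\frac{p_i}{2(1+\nu)}.$$

Here we used $q_k/(1+\nu)\le1/2$ and $p_i\le1$. Each of the $2n$ slots is overwritten with probability $\tau_i$. The expected change is therefore at least $n\tau_i\,\mathrm E[p_i/(1+\nu)]-2\tau_i$. Sum over $i$ and integrate against $\mu$. ∎

*Completing the proof.* Every epoch has $\Theta_e\ge\ln n\ge\frac13\ln(1+2n)$. Lemma 3 thus gives $\sum_i\tau_i\kappa_i\le5K\Theta/n$. By Cauchy–Schwarz,

$$\frac1\Theta\sum_i\tau_i\sqrt{\kappa_i}\le\sqrt{5K/n}.\tag{8}$$

Define $G_i(S)=P_i\ell(h)-L_S(h)/n$, where $h=\mathcal A_{r(i)}(S)$. Then $|G_i|\le1$, and

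$$\mathrm{Test}-\mathrm{Train}=\frac1\Theta\sum_i\tau_i\,\mathrm EG_i(S_{r(i)}).$$

Item $i$ is accepted with probability $n\tau_i$. Multiplying (3) by this probability gives

$$n\tau_i\,\mathrm EG_i(S_{i-1})=\mathrm E\bigl[\Phi(S_i)-\Phi(S_{i-1})\bigr]+n\tau_i\,\mathrm E\Delta_i,\tag{9}$$

where $\Delta_i$ is the gain in Lemma 2(b) for the rule $\mathcal A_{r(i)}$. We have $|\Phi(S_T)-\Phi(S_0)|\le n$. Hence Lemma 2(b) and (8) yield

$$\Bigl|\frac1\Theta\sum_i\tau_i\,\mathrm EG_i(S_{i-1})\Bigr|\le\frac1\Theta+10\sqrt{5dK/n}.$$

It remains to account for the delay between retrainings. By Lemma 2(a),

$$|\mathrm EG_i(S_{r(i)})-\mathrm EG_i(S_{i-1})|\le4\sum_{r(i)<j<i}n\tau_j\sqrt{\kappa_j}.$$

For each $j$, the items $i$ with $r(i)<j<i$ satisfy $n\sum\tau_i\le m$. By (8), the delay therefore adds at most $4m\sqrt{5K/n}$ to the average. Adding (4) proves the theorem. ∎

### Proof of Remark 1

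Lemmas 1–3 do not use the lower bound on epoch length. Treat the stream as one epoch, and take the placeholder as the fixed item. For any fixed $h$,

$$n\tau_i\bigl(P_i\ell(h)-\mathrm EL_{S_{i-1}}(h)/n\bigr)=\mathrm E\bigl[L_{S_i}(h)-L_{S_{i-1}}(h)\bigr].$$

Subtract this from (9) and sum over $i$. The quantity $\Phi(S)-L_S(h)$ starts at zero and is never positive. Since $n\tau_i=1/2$ for all $i$, the regret is at most

$$\sum_i\mathrm E\Delta_i\le10\Bigl(dT\sum_i\kappa_i\Bigr)^{1/2}.$$

Lemma 3 gives $\sum_i\kappa_i\le2K(\ln(1+2T)+1)$. ∎

### Proof of Theorem 3

*Part (i).* The domain consists of $v$ copies of $[0,1]$ and one point $*$ that always has label 0. A model chooses one threshold on each copy. Start the reservoir with copies of $*$, and put

$$\beta^*=\min\Bigl\{\frac1v,\sqrt{\frac{K-2}{4nv\ln n}}\Bigr\},\qquad s=\Bigl\lceil\frac W{4n\beta^*}\Bigr\rceil,\qquad\beta=\frac W{4ns}.$$

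Since $W\ge2n$, we have $\beta^*/2\le\beta\le\beta^*$.

Divide the stream into phases of $s$ items. In each phase and on each copy, take the midpoint of the interval of thresholds consistent with earlier phases, and label it by a fresh fair bit. Each item of the phase equals each of these $v$ points with probability $\beta$, and otherwise equals $*$. Given the bits, the items are independent and consistent with one model.

An epoch of $J=\lceil W\ln n/s\rceil$ phases lasts at least $\ln n$ turnovers. Its laws are dominated by a measure of mass

$$1+Jv\beta\le2+4nv\beta^2\ln n\le K.$$

A given midpoint is accepted during its phase with probability at most $s\beta n/W=1/4$. When $W=2n$, it appears at all with probability at most $s\beta=1/2$. Until the predictor sees its label, that label is a fair bit. Every item therefore causes an error with probability at least $v\beta/4\ge v\beta^*/8$. Some choice of the bits attains this average.

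*Part (ii).* As $B\to\infty$, the sum of $\tau_i$ over a batch tends to $\lambda$. The numbers of writes to the $n$ slots during a batch then converge to independent Poisson$(\lambda)$ variables.

In the limiting finite Markov chain, the slots are independent. In periodic steady state, each holds the label of the batch just completed with probability $\pi=1-e^{-\lambda}+e^{-\lambda}(1-\pi)$. Thus

$$\pi=\frac1{1+e^{-\lambda}}\in\Bigl[\frac12+\frac\lambda5,\ \frac34\Bigr].$$

If that label has a strict majority, ERM errs on the entire next batch. By the Berry–Esseen theorem, this happens with probability at least

$$\Pr\bigl[N(0,1)\le2\lambda\sqrt n/5\bigr]-O(n^{-1/2}).$$

When $C/n\le\lambda\le1$ and $C$ is large, this is at least $\frac12+2c\min\{1,\lambda\sqrt n\}$.

A single batch overwrites all slots with probability bounded away from zero, uniformly for large $B$. The long-run averages therefore converge to those of the limiting chain, which proves the bound on $\mathrm{Test}$. The better constant classifier always has training error at most $1/2$.

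*Part (iii).* Suppose that $j$ items of the current run have arrived, where $0\le j<4s$. In the window, the count of the current label minus the count of the other label is $-2s$ for $j\le2s$, and $2j-6s$ for $j\ge2s$. The majority is therefore wrong whenever $j<3s$.

Now take a uniform sample of $n$ items from the window. By Hoeffding's inequality [21], for $j<3s$ it lacks a strict wrong majority with probability at most

$$\exp\Bigl(-\frac n2\min\Bigl\{\frac13,\frac{3s-j}{3s}\Bigr\}^2\Bigr).$$

The average of this bound over $0\le j<3s$ is $O(n^{-1/2})$. ∎

### Proof of Theorem 4

Call $h$ a *$\Gamma$-minimizer* for $S$ if $L_S(h)\le\Phi(S)+\Gamma$. We first show that subsampling forces near-minimizers to agree with one another.

**Lemma 4.** *Fix $2n$ labeled examples, and let $I$ be a uniformly random half of them. Let $\Gamma\ge1$ and $0<\gamma\le1$. The probability that two $\Gamma$-minimizers for $I$ disagree on more than $\gamma n$ examples of $I$ is at most $2^{16}(\Gamma/\gamma)\sqrt{d/n}$.*

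*Proof.* Let $\mathcal B$ be the event in question, and put $s=\lceil2^{15}\Gamma^2/\gamma\rceil$. We may assume $s\le n/2$, since otherwise the bound exceeds 1.

Choose independent uniform $s$-subsets $U\subseteq I$ and $U'\subseteq I^c$, and set $X(h)=(L_{U'}(h)-L_U(h))/2$. Given $I\setminus U$ and $U\cup U'$, the set $U$ is a uniform half of $U\cup U'$. Thus $L_I+X$ is a conditional expectation of $L_I$. Jensen's inequality gives

$$\mathrm E\min_h\bigl[L_I(h)+X(h)\bigr]\ge\mathrm E\Phi(I).$$

On $\mathcal B$, let $h,g$ be a witnessing pair, chosen as a function of $I$. Otherwise let $h=g$ be an exact minimizer. The minimum above is at most

$$\Phi(I)+\Gamma\mathbf 1_{\mathcal B}+\tfrac12\bigl(X(h)+X(g)\bigr)-\tfrac12|X(h)-X(g)|.$$

We have $\mathrm E[X(h)\mid I]=-\frac s{2n}\sum_k\chi_k\ell(h,u_k)$, and likewise for $g$. By (6), it follows that

$$\tfrac12\,\mathrm E|X(h)-X(g)|\le\Gamma\Pr[\mathcal B]+s\sqrt{d/n}.\tag{10}$$

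Fix $I$ in $\mathcal B$. Over the examples of $I$, the function $D=\ell(h,\cdot)-\ell(g,\cdot)$ has second moment above $\gamma$ and mean at most $\Gamma/n$ in absolute value. Its variance $V$ is therefore at least $\gamma/2$, so $sV\ge2^{14}\Gamma^2$.

Let $Y$ be the centered sum of $D$ over $U$. Then $\mathrm EY^2=sV(n-s)/(n-1)\ge sV/2$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [21, Theorem 4]. Hence $\mathrm EY^4\le3s^2V^2+4sV\le7s^2V^2$. By Hölder's inequality,

$$\mathrm E|Y|\ge\frac{(\mathrm EY^2)^{3/2}}{(\mathrm EY^4)^{1/2}}\ge\frac{\sqrt{sV}}8\ge16\Gamma.$$

Since $Y$ is centered, $\mathrm E|Y-a|\ge\mathrm E|Y|/2$ for every constant $a$. Conditioning on $U'$ therefore gives $\mathrm E[\,|X(h)-X(g)|\mid I\,]\ge4\Gamma$ on $\mathcal B$. Substituting in (10) yields $\Gamma\Pr[\mathcal B]\le s\sqrt{d/n}$, which proves the lemma. ∎

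**(i) implies (ii).** Fix $\epsilon\in(0,1)$ and an integer $b$. Take $\delta\le1$ and $k$ from (i), and put $\eta=\epsilon\delta/k$. Choose $u=u_n=o(\sqrt n)$ such that $(1+m_n+\Gamma_n)/u\to0$, and take $n$ large enough that $u\ge b$.

The $o(1)$ terms below are uniform over the supremum in (ii). The constants in $O(\sqrt b)$ depend only on $H$. By the coupling used for (4), we may start from $n$ copies of a fixed example.

The acceptance coin of item $i$ is independent of that item and of $\hat h_i$. Therefore

$$n\Theta\,(\mathrm{Test}-\mathrm{Train})=\mathrm E\sum_{i\text{ accepted}}\Bigl[\ell(\hat h_i,z_i)-\frac{L_{S_{r(i)}}(\hat h_i)}n\Bigr].\tag{11}$$

The expected number of terms is $n\Theta$.

Call an accepted item *exceptional* if its model is not a $u$-minimizer for its own training set, or if more than $u$ replacements have occurred since that model was trained. By Markov's inequality, the expected number of exceptional items is $o(n\Theta)$.

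Number the accepted items $a=1,2,\dots$, and write $P_a$ for the law of covariate $x_a$. Discard the first $n$, cut the rest into blocks of $b$, and discard the final incomplete block. This changes (11) by $O(n)$.

*One block.* Condition on the acceptance pattern and on everything preceding a block. Let $S$ and $S'$ be the reservoirs at its start and end, with exact minimizers $f_0$ and $f$. Let $\mathcal N$ be the set of $3u$-minimizers for $S$, and put

$$D_a=\sup_{h,g\in\mathcal N}P_a(h\ne g).$$

Both $f_0$ and $f$ lie in $\mathcal N$. The model used for a nonexceptional item of the block also lies in $\mathcal N$, and its training error is at least $(\Phi(S)-u)/n$. For such an item,

$$\ell(\hat h_a,z_a)\le\ell(f,z_a)+\mathbf 1\{\hat h_a\in\mathcal N,\ \hat h_a(x_a)\ne f_0(x_a)\}+\mathbf 1\{f_0(x_a)\ne f(x_a)\}.$$

The first indicator has mean at most $D_a$, because $x_a$ is independent of $\hat h_a$. By uniform convergence, the second indicators have expected sum at most $\sum_aD_a+O(\sqrt b)$.

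Let $e_a$ be the item evicted by $z_a$. Then

$$\sum_a\ell(f,z_a)=\Phi(S')-L_S(f)+\sum_a\ell(f,e_a)\le\Phi(S')-\Phi(S)+\sum_a\ell(f,e_a).$$

The $b$ overwritten slots are independent and uniform. They are distinct except with probability at most $b^2/n$. Uniform convergence for draws from $S$, together with $L_S(f)\le\Phi(S)+2b$, gives

$$\mathrm E\sum_a\ell(f,e_a)\le b\,\Phi(S)/n+O(\sqrt b)+o(1).$$

The block thus contributes to (11) at most

$$\mathrm E\bigl[\Phi(S')-\Phi(S)\bigr]+2\sum_aD_a+O(\sqrt b)+o(1),$$

plus 2 for each exceptional item. The values of $\Phi$ telescope over the blocks. Hence

$$\mathrm{Test}-\mathrm{Train}\le\frac2{n\Theta}\,\mathrm E\sum_aD_a+O(b^{-1/2})+o(1).\tag{12}$$

*Few items are novel.* Put $n'=\lfloor n/2\rfloor$. Call $a$ *novel* if some pair $h_a,g_a\in H$ satisfies

$$P_a(h_a\ne g_a)>\epsilon\qquad\text{and}\qquad\sum_{c=a-n'}^{a-1}P_c(h_a\ne g_a)\le\eta n.$$

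Among any $n'$ consecutive indices, join each novel $a$ to the earlier novel indices $c$ with $P_c(h_a\ne g_a)>\delta$. Each index has at most $\epsilon n/k$ earlier neighbors, so greedy coloring uses at most $\epsilon n/k+1$ colors. Each color class is an $(\epsilon,\delta)$-chain and has fewer than $k$ members. These $n'$ indices therefore include at most $\epsilon n+k$ novel ones. In total, the expected number of novel items is at most $(2\epsilon+o(1))n\Theta$.

*The remaining items.* Suppose that $a$ is not novel and $D_a>\epsilon$. Then some $h,g\in\mathcal N$ satisfy $\sum_{c=a-n'}^{a-1}P_c(h\ne g)>\eta n$. Both are $5u$-minimizers for the reservoir $S^-$ just before item $a$.

Reveal the slots of items $a-1,\dots,a-n'$ in that order. Each item survives in $S^-$ with conditional probability at least $1/2$, since the later items occupy at most $n/2$ slots. The survival indicators can therefore be coupled to dominate independent fair bits $\zeta_c$ that are independent of the covariates. By uniform convergence,

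$$\mathrm E\sup_{h,g\in H}\Bigl|\sum_{c=a-n'}^{a-1}\Bigl(\zeta_c\mathbf 1\{h(x_c)\ne g(x_c)\}-\tfrac12P_c(h\ne g)\Bigr)\Bigr|=O(\sqrt n).$$

Outside an event of probability $o(1)$, our pair $h,g$ thus disagrees on more than $\eta n/4$ items of $S^-$. Call a reservoir *bad* if it has two $5u$-minimizers that disagree this often.

We bound the number of bad reservoirs without conditioning on the acceptance pattern. For each fixed stream index $i$, the ghost construction makes $S_{i-1}$ a uniformly random half of $2n$ examples. Lemma 4 shows that it is bad with probability $O(u/(\eta\sqrt n))=o(1)$. This event is independent of the acceptance coin of item $i$. The expected number of accepted items that meet a bad reservoir is therefore $o(n\Theta)$.

Combining the cases gives $\mathrm E\sum_aD_a\le(3\epsilon+o(1))n\Theta$. By (12), the limit superior in (ii) is at most $6\epsilon+O(b^{-1/2})$. Let $\epsilon\to0$ and $b\to\infty$.

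**(ii) implies (iii).** In the noiseless case, $m=1/2$, the slack is zero, and $\mathrm{Train}=0$.

**(iii) implies (i).** Suppose that (i) fails for some $\epsilon$. Fix $n$ and any $k\ge2$, and put $\delta=\epsilon/(16k^2)$. Under every probability measure, $H$ can be partitioned into at most $M$ cells of disagreement diameter at most $\delta$. Here $M$ depends only on $\delta$ and the VC dimension.

Take an $(\epsilon,\delta)$-chain of length $(M+1)^{k+2}$. Keep its first element. Among the later elements, retain a largest group whose models $h_j$ share a cell under the first law. Repeating this step produces a subchain indexed by $0,\dots,k+1$ such that

$$P_i(h_j\ne h_l)\le\delta\qquad\text{whenever }i<j\text{ and }i<l.$$

Put $h^*=h_{k+1}$. For $1\le j\le k$, choose $f_j\in\{h_j,g_j\}$ so that the set $E_j=\{f_j\ne h^*\}$ has $P_j(E_j)>\epsilon/2$. For $i<j$, we have $P_i(E_j)\le2\delta$. In particular $P_0(\bigcup_jE_j)<1$, so some point lies in none of the $E_j$.

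Fill $S_0$ with that point, draw $x_j\sim P_j$ for $1\le j\le k$, and label everything by $h^*$. Take $W_i\equiv2n$.

Use the following fixed ERM rule. Given $S$, find the least $j\le k$ such that $S$ has no covariate in $E_j\cup\dots\cup E_k$. Return $f_j$ if this index exists and $f_j$ minimizes $L_S$. Otherwise return any minimizer.

Let $j\ge2$. With probability at least $\epsilon/4-2\delta k^2=\epsilon/8$, item $j-1$ is accepted and lies in $E_{j-1}$, while none of the first $j-1$ items lies in $E_j\cup\dots\cup E_k$. The rule then returns $f_j$, which errs on item $j$ with probability above $\epsilon/2$. Hence

$$\mathrm{Test}\ge\Bigl(1-\frac1k\Bigr)\frac{\epsilon^2}{16}\ge\frac{\epsilon^2}{32}.$$

This holds for every $n$ and for arbitrarily large $\Theta=k/(2n)$, so (iii) fails. ∎
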